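\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal{G}_\gamma}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pad}{\textsc{Pad}}
\allowdisplaybreaks

\title{Meta-Submodular Maximization Beyond Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\gamma$-meta-submodular functions of Ghadiri, Santiago and Shepherd place submodular functions and diversity functions on a common scale. The main theorem of their paper is an $O(\gamma^2 2^{4\gamma})$-approximation for maximizing a monotone function of this kind over one matroid.

We extend this theorem to all $p$-systems and show that the threshold of approximability is essentially $p(p+1)^{2\gamma}$. No algorithm with polynomially many queries beats this factor. A deterministic algorithm with $O(n^2)$ queries attains it up to an absolute constant on every $p$-extendible system, and on every $p$-system once $p$ exceeds an absolute constant. In the remaining cases it loses a factor $O(\gamma+1)$. For fixed $\gamma>0$ and large $p$ the constant can be brought arbitrarily close to $1$. We also show that, on extendible systems, the base of the exponential is determined by how well a largest feasible set can be approximated. In particular, the optimal factor is $\Theta(4^\gamma)$ for the intersection of two matroids and for matchings.
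\end{abstract}

\section{Introduction}

Submodular objectives can be optimized under a wide range of constraints. The greedy algorithm loses only a factor $p+1$ on any $p$-system \cite{FNW,CCPV}, which covers matchings, packings and several simultaneous matroid constraints. Many selection problems, however, also reward diversity, and then an element becomes more valuable as the solution grows. With such objectives greedy selection can fail badly even on one matroid \cite{BJLY}.

Ghadiri, Santiago and Shepherd \cite{GSS} proposed a parameter that limits how fast marginal values can rise. For a set function $f$ on $[n]=\{1,\dots,n\}$, put $B_i(S)=f(S+i)-f(S-i)$ and $A_{ij}(S)=B_j(S+i)-B_j(S-i)$.

\begin{definition}[\cite{GSS}]
For $\gamma\ge0$, the function $f$ is \emph{$\gamma$-meta-submodular} ($\gamma$-MS) if
\begin{equation}\label{eq:ms}
|S|\,A_{ij}(S)\le\gamma\,\big(B_i(S)+B_j(S)\big)\qquad\text{for all }S\neq\emptyset\text{ and }i,j\in[n].
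\end{equation}
The non-negative monotone $\gamma$-MS functions form the family $\G$.
\end{definition}

The family contains the monotone submodular functions at $\gamma=0$, the monotone proportionally submodular functions at $\gamma=1$, and the diversity functions of $\gamma$-semi-metrics. Theorem~1 of \cite{GSS} states that local search is an $O(\gamma^22^{4\gamma})$-approximation for $\G$ over a matroid. Its proof relies on the exchange bijection between two bases. We ask what can be achieved when maximal feasible sets differ in size and no exchange property is available.

\subsection{Background, Notation, and Preliminary Results}

Let $\I$ be a non-empty family of subsets of $[n]$ that is closed under taking subsets. Its members are called \emph{independent}, and the largest size $r$ of a member is the \emph{rank}. We seek $T\in\I$ maximizing $f(T)$, given a value oracle and an independence oracle. Approximation factors of randomized algorithms refer to the expected value.

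Let $p\ge1$ be an integer. The family is a \emph{$p$-system} if, for every $Y\subseteq[n]$, the sizes of the maximal independent subsets of $Y$ are within a factor $p$ of each other. It is \emph{$p$-extendible} \cite{Mestre} if, whenever $A\subseteq B\in\I$ and $A+j\in\I$, deleting at most $p$ elements of $B\setminus A$ makes $B+j$ independent. An intersection of $p$ matroids is $p$-extendible, matchings are $2$-extendible, and every $p$-extendible family is a $p$-system \cite{Mestre,CCPV}.

An independent set $W$ \emph{blocks} $j$ if $j\in W$ or $W+j\notin\I$. Independent supersets of $W$ then block $j$ too. We use two standard facts, proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:systems}
(a) In a $p$-system, an independent set $W$ blocks at most $p|W|$ elements of any independent set.
(b) In a $p$-extendible system, let $S,H$ be disjoint independent sets and let $Z\subseteq S$ be maximal with $Z\cup H\in\I$. Then $|S\setminus Z|\le p|H|$.
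\end{lemma}

Throughout, $f\in\G$, $f(X\mid W)=f(W\cup X)-f(W)$, and
\[
d=2\gamma+1.
\]
The notation $O(\cdot)$ hides absolute constants, and $O_p(\cdot)$ hides constants that depend on $p$ alone. Our algorithmic results use \eqref{eq:ms} only in the following form. If $|W|\ge u\ge1$, then for all $i,j$,
\begin{equation}\label{eq:step}
f(j\mid W+i)\le\Big(1+\frac\gamma u\Big)f(j\mid W)+\frac\gamma u f(i\mid W).
\end{equation}
(This is trivial if $i\in W$ or $j\in W+i$.) For integers $1\le k\le m$ define $P(k,m)=\prod_{u=k}^{m-1}(1+\gamma/u)$ and $Q(k,m)=\prod_{u=k}^{m-1}(1+2\gamma/u)$. As checked in Appendix~\ref{app:prelim},
\begin{equation}\label{eq:PQ}
\begin{gathered}
P(k,m)\le\Big(1+\frac1k\Big)\Big(\frac mk\Big)^{\gamma},\qquad
Q(k,m)\le\Big(1+\frac1k\Big)\Big(\frac mk\Big)^{2\gamma},\\
\sum_{u=k}^{m-1}Q(k,u)\le\Big(1+\frac1k\Big)\frac{m^d-k^d}{d\,k^{2\gamma}}.
\end{gathered}
\end{equation}

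\subsection{Our Results}

Algorithm~1 in Section~\ref{sec:alg} is deterministic and needs to know neither $p$ nor $\gamma$. It has one integer parameter $q\ge2$ and makes $O(n^q)$ queries.

\begin{theorem}\label{thm:main}
Let $f\in\G$ and let $\I$ be a $p$-system. There is an absolute constant $p_0$ such that Algorithm~1 has the following approximation factors.
\begin{enumerate}
\item[(a)] With $q=2$, the factor is $O\big(p(p+1)^{2\gamma}\big)$ if $\I$ is $p$-extendible or $p\ge p_0$.
\item[(b)] With $q=2$, the factor is $O\big((\gamma+1)\,p(p+1)^{2\gamma}\big)$ in all cases.
\item[(c)] For every $\epsilon\in(0,1)$ there are $q=O(1/\epsilon)$ and $p_1(\epsilon)$ such that the factor is $(1+\epsilon)\,p(p+1)^{2\gamma}$ whenever $\gamma\ge\epsilon$ and $p\ge p_1(\epsilon)$.
\end{enumerate}
\end{theorem}

The case $p=1$ of (a) already replaces the $O(\gamma^216^\gamma)$ of \cite{GSS} by $O(4^\gamma)$. For $p\ge2$ and $\gamma>0$ we know of no earlier guarantee for $\G$. The next result shows that (a) is optimal up to an absolute constant and that (c) is optimal up to $1+\epsilon$.

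\begin{theorem}\label{thm:lower}
Fix $\gamma\ge0$, $p\ge1$ and $\rho<p(p+1)^{2\gamma}$. No randomized algorithm with polynomially many queries is a $\rho$-approximation for $\G$ over $p$-extendible systems.
\end{theorem}

Particular constraints can be easier. Call a class of systems \emph{closed under copying} if it is preserved when each element is replaced by several copies, of which an independent set may use at most one. Matchings in multigraphs and intersections of $p$ matroids are such classes.

\begin{theorem}\label{thm:card}
Let $\beta\ge1$.
\begin{enumerate}
\item[(a)] Given an independent set of size at least $r/\beta$ in a $p$-extendible system, one can deterministically find an $O_p\big((1+\beta)^{2\gamma}\big)$-approximation for any $f\in\G$ with $O(n^2)$ queries.
\item[(b)] Fix $\gamma\ge0$ and $\rho<\beta(1+\beta)^{2\gamma}$. Suppose that $\G$ has a randomized polynomial-time $\rho$-approximation on a class closed under copying. Then there are $\beta'<\beta$ and a randomized polynomial-time algorithm that, in every system of the class with sufficiently large rank, finds an independent set of size at least $r/\beta'$ with probability at least $2/3$. The same holds with query complexity in place of time.
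\end{enumerate}
\end{theorem}

Maximum matchings and largest common independent sets of two matroids can be found in polynomial time \cite{Schrijver}. Taking $\beta=1$ in both parts shows that the optimal factor for these constraints is $\Theta(4^\gamma)$, while for general $2$-extendible systems it is $\Theta(9^\gamma)$. For a fixed number $p\ge3$ of matroids, the $(p/2+\epsilon)$-approximation for cardinality of Lee, Sviridenko and Vondr\'ak \cite{LSV} gives the factor $O_p((1+p/2+\epsilon)^{2\gamma})$. Any sharper algorithm or hardness bound for cardinality can be substituted; see \cite{Settling} for recent work on that problem.

The quadratic number of queries is needed when $p\ge2$ and $\gamma\ge1$. Indeed, take $f(W)=\binom{|W|}2$ and let the non-empty independent sets be the singletons and one hidden pair.

\subsection{Techniques}

Inequality \eqref{eq:step} is weak on small sets, so the first greedy choices can block elements that later become valuable. We therefore run greedy a second time, measuring marginal values on top of a large set $S$. The set $S$ is only padding and is ignored in feasibility tests. We then keep a short prefix $H$ of the second run and complete it to a feasible solution. A short prefix behaves almost like a single element (Lemma~\ref{lem:block}), which lets us compare its value under different paddings. In an extendible system $H$ is compatible with nearly all of $S$, and this suffices.

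In a general $p$-system, $H$ may be compatible with only a $1/p$ fraction of $S$, which can cost a further factor $p^\gamma$. We recover it by choosing the order in which the analysis adds the optimum to $S$. Marginal values can grow with exponent $2\gamma$ while elements of comparable value are added, but only with exponent $\gamma$ while elements of small value are added. So we first add the elements that greedy blocked last, whose marginal values are small. Lemma~\ref{lem:master} quantifies the saving.

We work with sets rather than the multilinear extension $F$. In fact the conjecture of \cite{GSS} that $F$ is always one-sided $O(\gamma)$-smooth does not hold. The function with $F(x)=x_3+(1-x_3)x_1x_2$ lies in $\mathcal G_1$: its only positive second differences are $A_{12}(S)=1$ for $S\subseteq\{1,2\}$, where $B_1(S)+B_2(S)=|S|$. Yet for $x=(0,0,\frac12)$ and $u=(1,1,0)$ we have $u^\top\nabla^2F(x)u=1$ and $u^\top\nabla F(x)=0$, which rules out every smoothness parameter.

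\subsection{Additional Related Work}

The closest work is \cite{GSS}. Our Lemma~\ref{lem:growth} is a discrete counterpart of the gradient estimate used there and in \cite{OSS}. For proportionally submodular functions, which were introduced in \cite{BLY}, that lemma is the bound on the local submodularity ratio of Santiago and Yoshida \cite{SY}. Padding is related to the jump start of the continuous greedy process in \cite{OSS}. The use of a best pair appears in \cite{BJLY,GSS}, and the charging in Lemma~\ref{lem:padded} is that of the classical greedy analysis \cite{FNW,CCPV}.

For $\gamma=0$, Feldman, Harshaw and Karbasi \cite{FHK} proved lower bounds of $p$ for linear functions and $(1-\ee^{-1/p})^{-1}$ for monotone submodular functions over $p$-extendible systems. We use a version of their set system. Hiding an optimal set inside a function that appears symmetric is also a standard method \cite{NW,Vondrak}.

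\section{A Padded Greedy Algorithm}\label{sec:alg}

The \emph{greedy sequence} for a function $g$ on a set $Y$ starts from $W_0=\emptyset$. The set $W_{k+1}$ is $W_k+j$, where $j\in Y$ maximizes $g(W_k+j)$ among the elements not blocked by $W_k$. If there is no such element, $W_{k+1}=W_k$.

\medskip\noindent\textbf{Procedure $\Pad(S)$}, for an independent set $S$.
\begin{enumerate}
\item Compute the greedy sequence $H_0,H_1,\dots,H_{|S|}$ for $f(S\cup\cdot)$ on $[n]\setminus S$.
\item List all elements $j$ by non-decreasing $f(j\mid S)$, with those of $S$ first.
\item For $k=1,\dots,|S|$, start from $H_k$, scan the list, and add each element that is not blocked. Call the result $R_k$.
\item Return the best of $S,R_1,\dots,R_{|S|}$.
\end{enumerate}

\noindent\textbf{Algorithm 1}, with parameter $q\ge2$.
\begin{enumerate}
\item Find a best independent set of size at most $q$.
\item Compute the greedy sequence $S_0,S_1,\dots,S_m$ for $f$ on $[n]$, until $S_m$ is maximal.
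\item Run $\Pad(S_s)$ for $s=m$ and for every power of two $s\le m$.
\item Return the best set found.
\end{enumerate}

A call $\Pad(S)$ makes $O(n|S|)$ queries, so steps 2 and 3 make $O(nr)$ in total. We write $V$ for the value returned and $M_q$ for the largest value of an independent set of size at most $q$. The next three lemmas describe the ingredients of the algorithm.

\begin{lemma}\label{lem:greedy}
Let $S_0,\dots,S_s$ be a greedy sequence for $f$ on $Y$, with $|S_s|=s$.
\begin{enumerate}
\item[(a)] For $2\le k<s$ we have $f(S_{k+1})\le(1+\frac d{k-1})f(S_k)$.
\item[(b)] If $1\le k<s$ and $S_k$ does not block $j\in Y$, then $f(j\mid S_s)\le\frac dkP(k+1,s)f(S_s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g_k=f(S_{k+1})-f(S_k)$. If $k\ge1$ and $S_k$ does not block $j\in Y$, then $f(j\mid S_k)\le g_k$, so \eqref{eq:step} gives $kf(j\mid S_{k+1})\le(k+2\gamma)g_k$. In particular $kg_{k+1}\le(k+2\gamma)g_k$. We claim that
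\[
(k+2\gamma)g_k\le d\,f(S_{k+1})\qquad(1\le k<s).
\]
This is clear for $k=1$. The induction step is $(k+1+2\gamma)g_{k+1}\le(k+2\gamma)g_k+dg_{k+1}\le d\,f(S_{k+2})$.

Part (a) follows from $(k-1)g_k\le(k-1+2\gamma)g_{k-1}\le d\,f(S_k)$. For (b), we have shown that $f(j\mid S_u)\le\frac dkP(k+1,u)f(S_u)$ holds for $u=k+1$. It passes from $u$ to $u+1$ by \eqref{eq:step}, because $\gamma/u\le d/k$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $K\ge1$ be an integer, let $\beta\ge1$, and let $T\in\I$ have $|T|\le K\beta$. Then $f(T)\le\beta^dM_{K+1}$ and $f(T)\le O_K((1+\beta)^d)M_2$.
\end{lemma}
\begin{proof}
For the first bound we may assume $|T|>K+1$. Apply Lemma~\ref{lem:greedy}(a) with $Y=T$. By Bernoulli's inequality, $f(T)\le M_{K+1}\prod_{u=K}^{|T|-2}(1+d/u)\le\beta^dM_{K+1}$.

Using this with $2K$ and $(1+\beta)/2$ gives $f(T)\le2^{-d}(1+\beta)^dM_{2K+1}$. Lemma~\ref{lem:greedy}(a) also gives $M_{2K+1}\le(1+d)^{2K}M_2$, and $(1+d)^{2K}2^{-d}=O_K(1)$.
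\end{proof}

\begin{lemma}\label{lem:padded}
Consider $\Pad(S)$ in a $p$-system, with $s=|S|$. Let $0\le h<s$ and $dh\le s$. For every $X\in\I$,
\[
\sum_{j\in X}f(j\mid S\cup H_h)\le4\Big(p+\frac{|X|}{h+1}\Big)f(H_{h+1}\mid S).
\]
\end{lemma}
\begin{proof}
We may assume that $X$ avoids $S\cup H_h$. Let $g_k=f(H_{k+1}\mid S\cup H_k)$ and $G=g_0+\dots+g_h=f(H_{h+1}\mid S)$. If $k\le h$ and $H_k$ does not block $j\in X$, then $f(j\mid S\cup H_k)\le g_k$. Repeated use of \eqref{eq:step} with $u=s$ gives
\begin{equation}\label{eq:charge}
f(j\mid S\cup H_h)\le\Big(1+\frac\gamma s\Big)^h\Big(g_k+\frac\gamma sf(H_h\mid S)\Big)\le2g_k+\frac{2G}{h+1}.
\end{equation}
Here we used $\gamma h\le s/2$, and the fact that either $h=0$ or $\gamma(h+1)\le s$.

For the elements not blocked by $H_h$, choose $k$ with $g_k\le G/(h+1)$. List the other elements of $X$ in the order in which they become blocked. By Lemma~\ref{lem:systems}(a), the $i$-th is not blocked by $H_k$ for $k=\lceil i/p\rceil-1$, and so this $k$ is less than $h$. Each $k$ is used at most $p$ times in this way. Summing \eqref{eq:charge} proves the lemma.
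\end{proof}

\section{Growth of $\gamma$-Meta-Submodular Functions}

The bounds in this section do not involve the constraint. The first treats all added elements alike.

\begin{lemma}\label{lem:growth}
Let $1\le k<m$, $|W|\ge k$ and $|X|\le m-k$. Then
\[
f(X\mid W)\le\frac{\sum_{j\in X}f(j\mid W)}{m-k}\sum_{u=k}^{m-1}Q(k,u).
\]
\end{lemma}
\begin{proof}
We may assume that $X$ is non-empty and avoids $W$. Add its elements in uniformly random order, and let $\mu_i$ be the expected gain of the $(i+1)$-th. Given the first $i$ elements, the next two have the same distribution. Hence \eqref{eq:step} gives $\mu_{i+1}\le(1+\frac{2\gamma}{k+i})\mu_i$. Since $\mu_0=\sum_{j\in X}f(j\mid W)/|X|$, this proves the lemma for $m=k+|X|$. The bound is non-decreasing in $m$, because $Q(k,u)$ is non-decreasing in $u$.
\end{proof}

A \emph{chain} is a sequence $W_k,\dots,W_m$ with $k\ge1$, $|W_u|\ge u$ and $W_{u+1}=W_u+j_u$. Its gains are $c_u=f(j_u\mid W_u)$. Define
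\[
E_u=\sum_{l=k}^{u-1}\frac\gamma lP(l+1,u)\,c_l,\qquad\text{so that}\qquad E_{u+1}=\Big(1+\frac\gamma u\Big)E_u+\frac\gamma uc_u.
\]
By \eqref{eq:step} and induction, every element $j$ satisfies
\begin{equation}\label{eq:chain}
f(j\mid W_u)\le P(k,u)f(j\mid W_k)+E_u.
\end{equation}
A small set satisfies nearly the same inequality.

\begin{lemma}\label{lem:block}
Let $W_k,\dots,W_m$ be a chain, and let $H$ have $h\ge1$ elements, where $\gamma(h-1)\le k$. Put $\eta=4\gamma^2(h-1)(\frac1k-\frac1m)$. Then
\begin{enumerate}
\item[(a)] $f(H\mid W_m)\le\ee^\eta\big(P(k,m)f(H\mid W_k)+3hE_m\big)$;
\item[(b)] $f(H\mid W_m)\le\ee^\eta P(k,m)\big(f(W_k\cup H)+3f(W_m)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $D_u=f(H\mid W_u)$. Fix $u$, and let $a=\gamma/u$ and $\kappa=(1+a)^{h-1}$. Adding the elements of $H$ one at a time in \eqref{eq:step} gives
\begin{equation}\label{eq:side}
f(j_u\mid W_u\cup H)\le(1+a)^hc_u+a\kappa D_u.
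\end{equation}
We have $D_{u+1}=D_u+f(j_u\mid W_u\cup H)-c_u$ and $(1+a)^h-1\le ha\kappa$. Also $a(h-1)\le1$, so $\kappa\le1+2a(h-1)\le3$. Therefore
\[
D_{u+1}\le(1+a\kappa)D_u+ha\kappa c_u\le\big(1+2a^2(h-1)\big)\big((1+a)D_u+3hac_u\big).
\]
As $u^{-2}\le2(\frac1u-\frac1{u+1})$, the product of the factors $1+2a^2(h-1)$ over $k\le u<m$ is at most $\ee^\eta$. This proves (a).

For (b), note that $\frac\gamma lP(l+1,m)=\frac\gamma{l+\gamma}P(l,m)$. Hence $E_m\le\frac\gamma{k+\gamma}P(k,m)f(W_m)$, and $h\gamma\le k+\gamma$.
\end{proof}

We now come to the main estimate. The elements of $L$ below are measured against $S$, while those of $X$ are measured against $S\cup H$. The latter are multiplied by about $(N^2/(sU))^\gamma$, where Lemma~\ref{lem:growth} alone would give $(N/s)^{2\gamma}$.

\begin{lemma}\label{lem:master}
Let $0<\delta\le1$ and let $S,H,L,X$ be disjoint sets with $s=|S|\ge1/\delta$ and $d^2|H|\le\delta s$. Let $L=\{j_s,\dots,j_{U-1}\}$, possibly empty, and let $N>U$ be an integer with $|X|\le N-U$. Put
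\[
b_u=f(j_u\mid S),\qquad\Lambda=\frac\gamma{s^\gamma}\sum_{u=s}^{U-1}\frac{b_u}{(u+1)^{\gamma+1}},\qquad\Delta=f(H\mid S),\qquad\bar b=\frac{\sum_{j\in X}f(j\mid S\cup H)}{N-U}.
\]
Then $f(H\cup L\cup X\mid S)\le(1+O(\delta))J_1+2J_2+O(J_3)$, where
\[
J_1=\frac{\Lambda N^d}d,\qquad J_2=\Big(\frac Us\Big)^\gamma\sum_{u=s}^{U-1}b_u,\qquad J_3=\frac Nd\Big(\frac{N^2}{sU}\Big)^\gamma\Big(\bar b+\frac{d^2\Delta}s\Big).
\]
\end{lemma}
\begin{proof}
We add $L$, $H$ and $X$ in this order. Let $h=|H|$.

\emph{Adding $L$.} Consider the chain $W_u=S\cup\{j_s,\dots,j_{u-1}\}$ for $s\le u\le U$. By \eqref{eq:chain}, $c_u\le P(s,u)b_u+E_u$. Thus $E_{u+1}\le(1+\frac{2\gamma}u)E_u+\frac\gamma uP(s,u)b_u$. Using \eqref{eq:PQ} and $1/l\le(1+\delta)/(l+1)$, we get
\begin{equation}\label{eq:E}
E_u\le\sum_{l=s}^{u-1}\frac\gamma lP(s,l)Q(l+1,u)b_l\le(1+\delta)^3\Lambda u^{2\gamma}.
\end{equation}
Summing the bounds on $c_u$ gives
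\begin{equation}\label{eq:addL}
f(L\mid S)\le2J_2+(1+\delta)^3\Lambda U^d/d.
\end{equation}

\emph{Adding $H$.} Let $D_u=f(H\mid W_u)$. Lemma~\ref{lem:block}(a) applies with $\eta\le d^2h/s\le1$, so
\begin{equation}\label{eq:D}
D_u\le\ee\big(P(s,u)\Delta+3hE_u\big).
\end{equation}
This also holds if $h=0$. Since $h\le\delta N/d$ and $(U/s)^\gamma\Delta\le J_3$, we obtain
\begin{equation}\label{eq:addH}
D_U\le O(\delta)J_1+O(J_3).
\end{equation}

\emph{Adding $X$.} Let $c'_u$ and $E'_u$ belong to the chain $W_u\cup H$, $s\le u\le U$. By \eqref{eq:side}, $c'_u\le\ee^\delta(c_u+\frac\gamma uD_u)$. We have $P(l+1,U)P(s,l)\le P(s,U)$, $P(l+1,U)E_l\le E_U$ and $\sum_{l\ge s}l^{-2}\le2/s$. With \eqref{eq:D} and $\gamma^2h\le\delta s$, these give
\[
E'_U\le\ee^\delta\Big(E_U+\sum_{l=s}^{U-1}\frac{\gamma^2}{l^2}P(l+1,U)D_l\Big)\le(1+O(\delta))E_U+O\Big(\frac{d^2}s\Big)P(s,U)\Delta.
\]
Apply \eqref{eq:chain} to this chain for each $j\in X$, and then Lemma~\ref{lem:growth} with $k=U$ and $m=N$. By \eqref{eq:PQ} and \eqref{eq:E},
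\[
f(X\mid W_U\cup H)\le\big(P(s,U)\bar b+E'_U\big)(1+\delta)\frac{N^d-U^d}{d\,U^{2\gamma}}\le(1+O(\delta))\Lambda\frac{N^d-U^d}d+O(J_3).
\]
Adding \eqref{eq:addL} and \eqref{eq:addH} completes the proof.
\end{proof}

\section{General $p$-Systems}

Let $T$ be an optimal set. We apply Lemma~\ref{lem:master} twice, once for bounded $p$ and once for large $p$, after a common preparation.

Suppose that Algorithm~1 calls $\Pad(S)$ with $S=S_s$ and $|T|\le ps$. Fix $h$, and let $H=H_h$, $T'=T\setminus(S\cup H)$ and $N'=s+|T'|\le(p+1)s$. List $T'$ as $j_s,\dots,j_{N'-1}$ in the reverse of the order in which its elements are blocked by $S_0,\dots,S_s$, starting with those that are never blocked.

For $s\le u<N'$, let $k_u=\lceil(N'-u)/p\rceil-1<s$. The set $S_{k_u}$ does not block $j_u$, since otherwise it would block the $N'-u>pk_u$ elements $j_u,\dots,j_{N'-1}$. If $k_u\ge1$, Lemma~\ref{lem:greedy}(b) and \eqref{eq:PQ} give
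\begin{equation}\label{eq:bu}
b_u:=f(j_u\mid S)\le\Big(1+\frac2{k_u}\Big)\frac{d\,s^\gamma V}{(k_u+1)^{\gamma+1}}\le\Big(1+\frac2{k_u}\Big)d\,s^\gamma\Big(\frac p{N'-u}\Big)^{\gamma+1}V.
\end{equation}
We will take $L=\{j_s,\dots,j_{U-1}\}$ and $X=T'\setminus L$, so that $f(T)\le V+f(H\cup L\cup X\mid S)$. Suppose that $N=N'$ and that $k_u\ge k_*\ge1$ for all $u<U$. For $y\in[u,u+1]$ we have $y(N-y)\le(u+1)(N-u)$. So we may bound the sum in $\Lambda$ by an integral over $y$. Substituting $y=Nw$ gives
\begin{equation}\label{eq:J1}
J_1\le\Big(1+\frac2{k_*}\Big)\gamma\,p^{\gamma+1}V\int_{s/N}^{U/N}\frac{\dd w}{(w(1-w))^{\gamma+1}}.
\end{equation}

\begin{proposition}\label{prop:smallp}
On every $p$-system, $f(T)\le O_p\big(d(p+1)^{2\gamma}\big)V$.
\end{proposition}
\begin{proof}
Take $s=m$. Then $S$ is maximal, so $|T|\le ps$. If $s<4p$, apply Lemma~\ref{lem:small} with $K=4p$ and $\beta=p$. Assume $s\ge4p$, and let $h=\lfloor s/(4pd^2)\rfloor$.

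We first bound $G=f(H_{h+1}\mid S)$. Let $Z=R_{h+1}\cap S$ and $z=|Z|$. As $S$ is scanned first, $Z\cup H_{h+1}$ blocks all of $S$. Hence $z\ge\lceil s/p\rceil-h-1\ge s/(2p)$, and so $d^2h\le z$. At most $h+1$ factors of $P(z,s)$ have index below $\lceil s/p\rceil$. Therefore
\[
P(z,s)\le(1+\gamma/z)^{h+1}\cdot2p^\gamma\le2\ee(1+\gamma/z)p^\gamma.
\]
Apply Lemma~\ref{lem:block}(b) to $H_{h+1}$ and a chain from $Z$ to $S$. Here $\eta\le1$, and both $f(Z\cup H_{h+1})$ and $f(S)$ are at most $V$. Thus $G\le O_p((1+d/s)p^\gamma)V$.

Now use Lemma~\ref{lem:master} with $\delta=1$, $U=\max\{s,N'-s\}$ and $N=U+s$. Then $s\le U\le ps$ and $|X|\le s$, and
\[
\frac{N^2}{sU}=2+\frac Us+\frac sU\le\frac{(p+1)^2}p.
\]
Lemma~\ref{lem:padded} gives $s\bar b\le4(p+\frac s{h+1})G$. If $s\ge d$, then $\Delta\le G\le O_p(p^\gamma)V$ and $\frac s{h+1}\le4pd^2$. If $s<d$, then $h=0$, $\Delta=0$, $G\le O_p(dp^\gamma)V$ and $p+s=O_p(d)$. In both cases $s\bar b+d^2\Delta\le O_p(d^2p^\gamma)V$. Hence $J_3\le O_p(d(p+1)^{2\gamma})V$.

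If $L$ is empty, then $J_1=J_2=0$. Otherwise $N=N'$, and for $u<U$ we have $N-u>s$ and $k_u\ge1$. In \eqref{eq:J1}, both $w$ and $1-w$ are at least $1/(p+1)$, so $w(1-w)\ge p/(p+1)^2$. This gives $J_1\le3\gamma(p+1)^{2\gamma+2}V$. Finally, \eqref{eq:bu} gives $b_u\le3dp^{\gamma+1}V/s$, so $J_2\le O_p(dp^{2\gamma})V$.
\end{proof}

For large $p$ we use the rest of the scan in $\Pad$. It supplies a new padding whose size is a constant fraction of $|S|$.

\begin{proposition}\label{prop:largep}
There is an absolute constant $C\ge1$ with the following property. Let $0<\delta\le1/32$ and $K=\lceil32/\delta\rceil$. If $p\ge K$ and $|T|\ge Kp$, then
\[
f(T)\le\Big((1+C\delta)\,p(p+1)^{2\gamma}+(Cp/\delta)^{\gamma+1}\Big)V.
\]
\end{proposition}
\begin{proof}
Since $m\ge|T|/p$, the algorithm calls $\Pad(S_s)$ for some $s$ with $|T|/p\le s\le2|T|/p$. In particular $s\ge K$. Put
\[
h=\lfloor\delta s/d^2\rfloor,\qquad N=N',\qquad U=\lfloor\delta N\rfloor.
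\]
Then $N\ge|T|-h\ge ps/4$ and $U\ge\delta N/2\ge s$. For $u\le N/2$ we have $N-u\ge ps/8$ and $k_u\ge s/8-1\ge1/\delta$. So \eqref{eq:bu} gives
\begin{equation}\label{eq:theta}
b_u\le\theta:=3d\,8^{\gamma+1}V/s\qquad(s\le u\le N/2).
\end{equation}

We claim that $G=f(H_{h+1}\mid S)\le2^{O(d)}V$. By \eqref{eq:theta}, at least $N/2-s\ge ps/10$ elements $j\in T$ have $f(j\mid S)\le\theta$. Consider the construction of $R_{h+1}$ just after all elements with $f(j\mid S)\le\theta$ have been scanned. The current set blocks all of them, so it has at least $s/10$ elements. Since $h+1\le2\delta s\le s/16$, at least $s/32$ elements have been added. Let $Z$ consist of $\lceil s/32\rceil$ of the added elements.

We have $f(Z\cup H_{h+1})\le V$. By Lemma~\ref{lem:growth},
\[
f(S\cup Z)\le V+s\theta\,Q(s,2s)\le2^{O(d)}V.
\]
Apply Lemma~\ref{lem:block}(b) to $H_{h+1}$ and a chain from $Z$ to $S\cup Z$. Here $d^2h\le|Z|$, so $\eta\le1$, and $P(|Z|,|S\cup Z|)\le2\cdot33^\gamma$. Hence $f(S\cup Z\cup H_{h+1})\le2^{O(d)}V$, which proves the claim.

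Now apply Lemma~\ref{lem:master}. We have $\Delta\le G$, and Lemma~\ref{lem:padded} gives
\[
\bar b\le4\Big(\frac p{N-U}+\frac1{h+1}\Big)G\le O\Big(\frac{d^2}{\delta s}\Big)G.
\]
As $N^2/(sU)\le2(p+1)/\delta$, it follows that $J_3\le2^{O(d)}(p/\delta)^{\gamma+1}V$. Also $J_2\le(p+1)^\gamma N\theta\le2^{O(d)}p^{\gamma+1}V$.

For $J_1$ we use \eqref{eq:J1} with $k_*=1/\delta$. The range of integration lies in $[\frac1{p+1},\delta]$, where the derivative of $w(1-w)$ is at least $1-2\delta$. Therefore
\[
J_1\le\frac{1+2\delta}{1-2\delta}\,p^{\gamma+1}\Big(\frac{(p+1)^2}p\Big)^\gamma V=(1+O(\delta))\,p(p+1)^{2\gamma}V.\qedhere
\]
\end{proof}

\section{Systems with an Additional Exchange Condition}

In an extendible system, any large independent set can serve as padding.

\begin{proposition}\label{prop:ext}
Let $S$ be a maximal independent set of a $p$-extendible system, with $s=|S|\ge r/\beta$ and $\beta\ge1$. Suppose that $V$ is at least $M_2$ and at least the value returned by $\Pad(S)$. Then $f(T)\le O_p((1+\beta)^{2\gamma})V$ for every $T\in\I$.
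\end{proposition}
\begin{proof}
Since $r\le ps$, we may assume $\beta\le p$. It then suffices to prove the bound $O_p((1+\beta)^d)V$. If $s\le p$, this is Lemma~\ref{lem:small}. Otherwise let $h=\lfloor s/(4pd)\rfloor$, $Z=R_{h+1}\cap S$, $z=|Z|$ and $G=f(H_{h+1}\mid S)$. By Lemma~\ref{lem:systems}(b), $s-z\le p(h+1)$. In both cases below we bound $G$ by Lemma~\ref{lem:block}(b), using a chain from $Z$ to $S$.

\emph{Case $s\ge4pd$.} Then $s-z\le s/(2d)$ and $z\ge s/2\ge\gamma h$. Hence $\eta\le d^2h\frac{s-z}{zs}\le1$ and $P(z,s)\le2(1+1/d)^\gamma=O(1)$. So $G=O(V)$. Lemma~\ref{lem:padded} now gives $\sum_{j\in T}f(j\mid S\cup H_h)\le O(pdr/s)V$. By Lemma~\ref{lem:growth} and \eqref{eq:PQ},
\[
f(T)\le f(S\cup H_h)+O\Big(\frac{pd}s\Big)V\cdot\frac{(s+r)^d}{d\,s^{2\gamma}}\le O\big(p(1+\beta)^d\big)V.
\]

\emph{Case $p<s<4pd$.} Then $h=0$, $\eta=0$ and $z\ge s-p\ge1$, so $G\le4d^pV$. Every $j\in T$ has $f(j\mid S)\le G$, and $s\le r\le4p^2d$. Lemma~\ref{lem:growth} and \eqref{eq:PQ} give
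\[
f(T\mid S)\le rG\,Q(s,s+r)\le O_p(d^{p+1})\,Q(s,2s)\Big(\frac{1+\beta}2\Big)^{2\gamma}V.
\]
It remains to show that $d^{p+1}Q(s,2s)=O_p(4^\gamma)$. This follows from \eqref{eq:PQ} if $\gamma\le2$. For $\gamma>2$, put $y=2\gamma-\gamma/(80p)$. Then $y\ge2$ and $y(y-1)\ge\gamma^2/2$. Every $u<2s$ has $u\le20p\gamma$, so
\[
\Big(1+\frac1u\Big)^y\ge1+\frac yu+\frac{y(y-1)}{2u^2}\ge1+\frac{2\gamma}u.
\]
Thus $Q(s,2s)\le2^y=4^\gamma2^{-\gamma/(80p)}$, and the last factor absorbs $d^{p+1}$.
\end{proof}

Extending the given set to a maximal one proves Theorem~\ref{thm:card}(a). We can also assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=1/32$ in Proposition~\ref{prop:largep}, and let $p_0=\max\{K,32C\}$. For $p\ge p_0$ we have $(32Cp)^{\gamma+1}\le32C\,p^{2\gamma+1}$. So the factor is $O(p(p+1)^{2\gamma})$, by that proposition if $|T|\ge Kp$ and by Lemma~\ref{lem:small} otherwise. For $p<p_0$, constants depending on $p$ are absolute. Then (a) follows from Proposition~\ref{prop:ext} with $S=S_m$ and $\beta=p$, and (b) follows from Proposition~\ref{prop:smallp}.

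For (c), take $\delta=\epsilon/(32C)$ and $q=K+1$. If $|T|<Kp$, Lemma~\ref{lem:small} gives $f(T)\le p^dV$. Otherwise we use Proposition~\ref{prop:largep}. For $p\ge C/\delta$ and $\gamma\ge\epsilon$,
\[
\frac{(Cp/\delta)^{\gamma+1}}{p(p+1)^{2\gamma}}\le\frac C\delta\Big(\frac C{\delta p}\Big)^{\epsilon},
\]
which is at most $\epsilon/2$ once $p$ is large in terms of $\epsilon$.
\end{proof}

\section{Lower Bounds}

We use functions that appear to depend only on cardinality but take a large value on a hidden set. They are constructed in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:hard}
Fix $\gamma\ge0$, $\beta\ge1$ and $0<\rho<\beta(1+\beta)^{2\gamma}$. There are $\beta'\in(0,\beta)$ and $\epsilon,\zeta>0$ such that, for all large $r$ and every ground set, there are functions $f_T\in\G$ with values in $[0,1]$, indexed by the sets $T$ with $|T|\le r$, that satisfy:
\begin{enumerate}
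\item[(i)] $f_T(W)=f_\emptyset(W)$ if $|W\cap T|\le\epsilon r$ or $|W|\ge r/\epsilon$;
\item[(ii)] $f_T(T)$ has the same value $\tau$ for all $T$ of size $r$, and $f_\emptyset(W)\le\tau/\rho-2\zeta$ if $|W|<r/\beta'$;
\item[(iii)] $f_\emptyset$ can be evaluated in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:card}(b)]
Take a system of the class with $n$ elements and large rank $r$. We may assume that $r$ is known, by trying all large values and keeping the largest independent set found. Replace each element by $n$ copies, and run the given algorithm on $f_\emptyset$.

For the analysis, fix a largest independent set, and form $T$ by choosing a uniformly random copy of each of its elements independently. Let $k=\lceil\epsilon r\rceil$. For a fixed $W$ with $|W|\le r/\epsilon$,
\[
\Pr[|W\cap T|\ge k]\le\binom{|W|}kn^{-k}\le\Big(\frac{\ee}{\epsilon^2n}\Big)^k\le n^{-\epsilon r/2},
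\]
since $n\ge r$ is large. The run on $f_\emptyset$ is independent of $T$ and makes $n^{O(1)}$ value queries, among which we count its output. By (i) and a union bound, $f_T$ and $f_\emptyset$ agree on all these queries with probability at least $1-\zeta$. In that event the run on $f_T$ with the same random choices is identical.

On $f_T$ the expected value of the output is at least $\tau/\rho$. So on $f_\emptyset$ it is at least $\tau/\rho-\zeta$. By (ii), the output has size at least $r/\beta'$ with probability at least $\zeta$. Repeat $O(1/\zeta)$ times and project the largest output to the original system.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The $p$-extendible systems are closed under copying. Indeed, if $B$ contains another copy of the element to be inserted, delete that copy; otherwise use the original system. So a $\rho$-approximation would, by Theorem~\ref{thm:card}(b), let us find independent sets of size at least $r/\beta'$ for some $\beta'<p$. We rule this out along the lines of \cite{FHK}.

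Choose $\xi>0$ with $\xi+1/p<1/\beta'$, and put $\ell(y)=\min\{y,\xi r+y/p\}$. Let $T$ be a uniformly random $r$-subset of $[r^2]$. Call $W$ independent if
\[
|W\setminus T|+\ell(|W\cap T|)\le\ell(r).
\]
Adding an element raises the left side by an amount in $[1/p,1]$. Any $p$ deletions therefore pay for one insertion, so the system is $p$-extendible. The left side is at least $\ell(|W|)$ and $T$ is independent, so the rank is $r$.

If $|W|>r$ or $|W\cap T|\le\xi r$, then $W$ is independent exactly when $|W|\le\ell(r)$. A fixed $W$ with $|W|\le r$ has $|W\cap T|\ge k:=\lceil\xi r\rceil$ with probability at most $\binom rkr^{-k}\le1/k!$. Compare the algorithm with its run on the system $\{W:|W|\le\ell(r)\}$, counting the output as a query. With probability $1-o(1)$ all answers agree. An independent output then has size at most $\ell(r)<r/\beta'$, a contradiction.
\end{proof}

\section{Conclusions}

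Meta-submodular functions remain tractable on all $p$-systems, and two rounds of greedy selection essentially reach the threshold $p(p+1)^{2\gamma}$. On extendible systems the base of the exponential is set by the maximum cardinality problem. One gap in the order of magnitude remains. For $p$-systems with $2\le p<p_0$ that are not $p$-extendible, our upper and lower bounds differ by a factor $O(\gamma+1)$, and we do not know whether it can be removed.

\begin{thebibliography}{99}
\bibitem{BJLY} A. Borodin, A. Jain, H. C. Lee and Y. Ye. Max-sum diversification, monotone submodular functions and dynamic updates. arXiv:1203.6397.
\bibitem{BLY} A. Borodin, D. T. M. Le and Y. Ye. Weakly submodular functions. arXiv:1401.6697.
\bibitem{CCPV} G. Calinescu, C. Chekuri, M. P\'al and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40(6), 2011.
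\bibitem{FHK} M. Feldman, C. Harshaw and A. Karbasi. Greed is good: near-optimal submodular maximization via greedy optimization. \emph{COLT}, 2017. arXiv:1704.01652.
\bibitem{FNW} M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. \emph{Math. Programming Study}, 8, 1978.
\bibitem{GSS} M. Ghadiri, R. Santiago and B. Shepherd. A parameterized family of meta-submodular functions. arXiv:2006.13754, 2020.
\bibitem{OSS} M. Ghadiri, R. Santiago and B. Shepherd. Beyond submodular maximization via one-sided smoothness. \emph{SODA}, 2021. arXiv:1904.09216.
\bibitem{LSV} J. Lee, M. Sviridenko and J. Vondr\'ak. Matroid matching: the power of local search. \emph{SIAM J. Comput.}, 42(1), 2013.
\bibitem{Mestre} J. Mestre. Greedy in approximation algorithms. \emph{ESA}, 2006.
\bibitem{NW} G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 3(3), 1978.
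\bibitem{SY} R. Santiago and Y. Yoshida. Weakly submodular function maximization using local submodularity ratio. \emph{ISAAC}, 2020. arXiv:2004.14650.
\bibitem{Schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{Settling} Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.
\bibitem{Vondrak} J. Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.}, 42(1), 2013.
\end{thebibliography}

\appendix

\section{Appendix: Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:systems}]
(a) Let $X$ be an independent set all of whose elements are blocked by $W$. Then $W$ is a maximal independent subset of $W\cup X$, so $|X|\le p|W|$.

(b) Insert the elements of $H$ into $S$ one at a time. At each step apply the definition with $A$ equal to $Z$ together with the elements already inserted. At most $p|H|$ elements are deleted in total. The surviving part of $S$ contains $Z$, and it equals $Z$ by maximality.
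\end{proof}

\begin{proof}[Proof of \eqref{eq:PQ}]
Consider $\prod_{u=k}^{m-1}(1+x/u)$. If $x\ge1$, use $1+x/u\le(1+1/u)^x$. If $0\le x<1$, bound the first factor by $1+1/k$ and each later factor by $\ee^{x/u}\le(\frac u{u-1})^x$. In both cases the product telescopes, which gives the first two bounds. The third follows from $\sum_{u=k}^{m-1}u^{2\gamma}\le(m^d-k^d)/d$.
\end{proof}

\section{Appendix: The Hard Functions}\label{app:hard}

We begin with a continuous model. Let $\gamma>0$. For $0\le x\le v\le x+1$ define
\begin{gather*}
\alpha(x)=\frac{d(1+x)^{d-1}}{(1+x)^d-x^d},\qquad\omega(x)=\exp\Big(-\int_0^x\alpha(y)\dd y\Big),\qquad\varphi(x)=d\int_0^xy^{d-1}\omega(y)\dd y,\\
\Phi(v,x)=\varphi(x)+\omega(x)(v^d-x^d).
\end{gather*}
Write $\partial_1=\partial_v$ and $\partial_2=\partial_v+\partial_x$.

\begin{lemma}\label{lem:cont}
We have $\Phi(1,0)=1$ and $\varphi(x)\le x^d/(1+x)^{2\gamma}$. For $x>0$ and $i,j\in\{1,2\}$,
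\[
\partial_i\Phi\ge0\qquad\text{and}\qquad v\,\partial_i\partial_j\Phi\le\gamma(\partial_i\Phi+\partial_j\Phi).
\]
\end{lemma}
\begin{proof}
The first statement is immediate. Since $\alpha(y)\ge d/(1+y)$, we have $\omega(y)\le(1+y)^{-d}$. Hence
\[
\varphi(x)\le(1+x)\int_0^x\frac{d\,y^{d-1}}{(1+y)^{d+1}}\dd y=(1+x)\Big(\frac x{1+x}\Big)^d.
\]

Next, $\Phi_v=d\,\omega v^{d-1}\ge0$ and $\Phi_x=-\alpha\omega(v^d-x^d)$. By continuity we may assume $v>x$. The quantity $d\,v^{d-1}/(v^d-x^d)$ decreases in $v$ and equals $\alpha$ at $v=x+1$. Thus $\partial_2\Phi\ge0$.

For $i=j=1$ the second inequality is the identity $v\Phi_{vv}=2\gamma\Phi_v$. After subtracting this identity, the mixed case becomes $v\Phi_{vx}\le\gamma\Phi_x$. This says that $d\,v^d\ge\gamma(v^d-x^d)$, which is true. The case $i=j=2$ becomes $2\Phi_{vx}+\Phi_{xx}\le2\gamma\Phi_x/v$. Dividing by $\alpha\omega(v^d-x^d)$ turns it into
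\[
\alpha-\frac{\alpha'}\alpha\le\psi(v):=\frac{2d\,v^{d-1}-d\,x^{d-1}}{v^d-x^d}-\frac{d-1}v.
\]
Differentiating $\log\alpha$ shows that equality holds at $v=x+1$. So it suffices to show that $\psi$ is decreasing. With $w=x/v\in(0,1)$,
\[
x\psi=\frac{(d+1)w-d\,w^d+(d-1)w^{d+1}}{1-w^d}.
\]
The numerator vanishes at $0$ and has derivative $d+1-w^d-d^2w^{d-1}(1-w)$. This is non-negative, since $d\,w^{d-1}(1-w)\le1-w^d\le1$. The denominator is positive and decreasing. Hence $\psi$ increases in $w$ and decreases in $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
For $\gamma=0$, take $f_T(W)=\min\{1,|W|/r\}$ for all $T$, and any $\beta'\in(\rho,\beta)$. Now let $\gamma>0$ and $0<\epsilon<1$. For $a\ge0$ and $0\le b\le1$, put
\[
\Psi(a,b)=\Phi\big(\epsilon+a+b,\ \epsilon+a+\min\{b,\epsilon\}\big)+\epsilon(a+b),
\]
and define
\[
g(W)=\Psi\Big(\frac{|W\setminus T|}r,\frac{|W\cap T|}r\Big),\qquad f_T(W)=\min\{1,g(W)\}-g(\emptyset).
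\]

\emph{Properties (i) and (ii).} If $b\le\epsilon$, then $\Psi(a,b)=\varphi(\epsilon+a+b)+\epsilon(a+b)$ depends only on $a+b$. If $a+b\ge1/\epsilon$, then $\Psi\ge1+\varphi(\epsilon)$. This proves (i). Lemma~\ref{lem:cont} gives $\varphi(1/\beta)<1/\rho$, so $\varphi(1/\beta')<1/\rho$ for some $\beta'<\beta$. As $\epsilon\to0$, we have $g(\emptyset)\to0$, $\tau\to\Phi(1,0)=1$ and $\Psi(1/\beta',0)\to\varphi(1/\beta')$. Hence (ii) holds for small fixed $\epsilon$ and $\zeta$.

\emph{Membership in $\G$.} On the term $\Phi$, differentiation in $a$ acts as $\partial_2$. Differentiation in $b$ acts as $\partial_2$ for $b<\epsilon$ and as $\partial_1$ for $b>\epsilon$. Since $\Phi_x=0$ at $v=x$, the function $\Psi$ is continuously differentiable. It is smooth on each of the closed regions $b\le\epsilon$ and $b\ge\epsilon$. On both regions, Lemma~\ref{lem:cont} gives, for $\sigma,\sigma'\in\{a,b\}$,
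\begin{equation}\label{eq:slack}
\Psi_\sigma\ge\epsilon,\qquad(\epsilon+a+b)\Psi_{\sigma\sigma'}\le\gamma(\Psi_\sigma+\Psi_{\sigma'})-2\gamma\epsilon.
\end{equation}
In particular $g$ is monotone.

Let $|W|\le r/\epsilon$ and let $i,j\notin W$ be distinct. For the function $g$, the quantities $rB_i(W)$, $rB_j(W)$ and $r^2A_{ij}(W)$ are averages of the corresponding first and second derivatives of $\Psi$, over points within distance $2/r$ of the point representing $W$. On $a+b\le1/\epsilon+2$ the gradient is Lipschitz and the second derivatives are bounded. So \eqref{eq:slack} gives
\[
(\epsilon+|W|/r)\,r^2A_{ij}(W)\le\gamma r\big(B_i(W)+B_j(W)\big)-2\gamma\epsilon+o(1),
\]
uniformly as $r\to\infty$. For large $r$ we have $\epsilon r\ge2$, and therefore
\begin{equation}\label{eq:strong}
(|W|+2)A_{ij}(W)\le\gamma\big(B_i(W)+B_j(W)\big).
\end{equation}

The function $\min\{1,g\}$ satisfies \eqref{eq:strong} for all $W$ and all distinct $i,j\notin W$. Indeed, if $g(W+i)\ge1$ or $g(W+j)\ge1$, its second difference is non-positive. Otherwise $|W|\le r/\epsilon$, and truncation leaves $B_i$ and $B_j$ unchanged and does not increase $A_{ij}$.

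To deduce \eqref{eq:ms} for an arbitrary $S$ and $i\ne j$, take $W=S-i-j$. Then $A_{ij}(S)=A_{ij}(W)$. If this number is non-positive, there is nothing to prove. If it is positive, then $B_i(S)\ge B_i(W)$ and $B_j(S)\ge B_j(W)$, and \eqref{eq:strong} applies. Finally $A_{ii}=0$. Thus $f_T\in\G$.

\emph{Property (iii).} Replace the values of $\Psi$ on the grid by rationals within $r^{-3}$ of them, using a value that depends only on $a+b$ when $b\le\epsilon$. Numerical integration computes these in polynomial time. This preserves (i) and monotonicity for large $r$. It changes $rB_i$ and $r^2A_{ij}$ by $o(1)$, so \eqref{eq:strong} still holds, and (ii) holds after halving $\zeta$.
\end{proof}

\end{document}
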